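\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathbb U}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\ua}{\underline{\alpha}}

\title{Variable Gain Critic Learning that Approaches the Smallest Robust Residual Set in Tracking Control of Uncertain Nonlinear Systems with Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Critic-only reinforcement learning controllers for input-constrained systems are usually certified by uniform ultimate boundedness, with a residual set that is not compared with what the actuators allow. This paper gives a variable gain tuning law whose ultimate tracking bound comes within any prescribed tolerance of the best one. The comparison is with all causal controllers that keep the state uniformly bounded and tolerate some small additive disturbance, including those that know the plant. The plant is locally Lipschitz and control affine, and the reference is bounded. The control coupling and a feedback that keeps the state bounded are known, while the drift and the perturbation are unknown. The weights converge and the Bellman error is summable, without excitation or a smooth value function. A supervised version, with growing memory and shrinking sampling period, drives the tracking error to zero whenever some locally Lipschitz static feedback within the input limits achieves uniform global asymptotic and local exponential tracking. The size of the critic is exponential in the state dimension, and an exponentially long transient is shown to be unavoidable.
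\end{abstract}

\section{Introduction}

Optimal feedback for a nonlinear system is described by the Hamilton--Jacobi--Bellman (HJB) equation, which can rarely be solved in closed form. Reinforcement learning (RL) replaces its solution by a critic neural network (NN) whose weights are tuned to reduce the HJB error. In a tracking problem, the main guarantee for such a scheme is the residual set that the error eventually enters. When the actuators saturate, this set cannot in general be made small, and the natural question is whether learning can make it as small as the plant permits.

Abu-Khalaf and Lewis \cite{AL} treated input constraints through a non-quadratic cost, and Vamvoudakis and Lewis \cite{VL} tuned actor and critic simultaneously online. Modares and Lewis \cite{ML} extended these methods to tracking by discounting the cost of an augmented system. Dierks and Jagannathan \cite{DJ} and Liu et al.\ \cite{Liu} added to the critic law a stabilizing term built from a known Lyapunov function. Mishra and Ghosh \cite{MG} then made the learning rate a function of the HJB error. Their main result, Theorem~4.1 of \cite{MG}, asserts uniform ultimate boundedness (UUB) of the state and the weight error for the nominal system, and that the gains can make the residual set arbitrarily small. Section~\ref{sec:old} shows that the last assertion fails as stated for the weights and does not extend to general bounded references.

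Other critic designs improve the mode of convergence. Vamvoudakis et al.\ \cite{VMH} obtain asymptotic regulation from stored data and a robustifying term. Recently, Vu and Doan \cite{VD} obtained fixed-time convergence to a neighbourhood under saturation and disturbances, given informative replay data and a trajectory that stays in the operating region. Both approximate a smooth value function. Outside RL, input-constrained funnel control \cite{Berger} widens the error bound when the input saturates, without comparing it with the best possible bound.

The results closest to the present question come from elsewhere. Sokolov \cite{S17,S21} optimizes the worst-case asymptotic tracking error adaptively for discrete-time minimum-phase plants. Li and Liu \cite{LL} synthesize a controller that reaches and stays in a prescribed set whenever this is robustly possible, for a known nonlinear model. Ho et al.\ \cite{Ho} bound the number of violations of a prescribed objective for unknown discrete-time nonlinear systems, given a compact parametrization of the models and an oracle that meets the objective for each of them. Here the attainable radius is itself unknown, and no model class, oracle or minimum-phase property is supplied.

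This paper keeps the single critic, the $\tanh$ control and the error-dependent gain of \cite{MG}. It uses a different, sampled critic and a different HJB error. For locally Lipschitz dynamics, a bounded reference, a known control coupling and a known feedback that keeps the state bounded, the contributions are as follows.

\smallskip\noindent
(i) The ultimate tracking bound of the \emph{uncertain} plant comes arbitrarily close to $\rho^*$, the infimum over all causal controllers that keep the state uniformly bounded and tolerate some small disturbance. The weights converge and the HJB error is summable without excitation (Theorem~\ref{th:main}).

\smallskip\noindent
(ii) If $\rho^*=0$ and small errors can be controlled with H\"older estimates, one supervised controller with growing memory gives convergence of the error to zero (Theorem~\ref{th:zero}). It needs no bounds on the drift or the perturbation beyond the known bounding feedback.

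\smallskip\noindent
(iii) If a comparison controller guarantees both an ultimate bound and a bound on the running cost averaged over windows of fixed length, the critic matches both to any tolerance, the cost being matched in long-run average (Theorem~\ref{th:cost}).

\smallskip
Several tools are borrowed. Raising an optimistic value estimate along the trajectory is the idea of real-time heuristic search and dynamic programming \cite{Korf,BBS,Koenig}. The comparison of two trajectories is the extremal shift of Krasovskii and Subbotin \cite{KS}, and the counting in Lemma~\ref{lem:value} is a progress measure for a finite game \cite{Jur}. The supervisor combines nested neighbourhoods, as in \cite{CLSS}, with enumeration, as in \cite{Mar}. Related Bellman equations for a maximum over time appear in \cite{BI,Hsu}. What is added here is an HJB error whose least solution estimates the unknown optimal ultimate bound, together with the three guarantees above.

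Section~\ref{sec:prob} formulates the problem and defines $\rho^*$. Section~\ref{sec:back} reviews the existing law. Section~\ref{sec:law} contains the new law and the theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Technical lemmas are in Section~\ref{sec:app}.

\section{Robust Tracking under Input Constraints}\label{sec:prob}

\subsection{Problem formulation}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u+\Delta f(x,w),\qquad x\in\mathbb R^n,\quad u\in\U=[-u_m,u_m]^m,
\end{equation}
where $w$ is a measurable signal with values in a compact set $\mathcal W$. A fixed matched perturbation $g(x)d(x)$ corresponds to a one-point set $\mathcal W$. An arbitrary matched perturbation bounded by $d_M(x)$ corresponds to $\Delta f=g(x)d_M(x)w$ with $\|w\|\le1$. Matching is not required below.

\begin{assumption}\label{as:plant}
The maps $f$ and $g$ are locally Lipschitz. The map $\Delta f$ is continuous, and locally Lipschitz in $x$ uniformly in $w$. The controller knows $g$ and measures the state and the reference.
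\end{assumption}

\begin{assumption}\label{as:ref}
The reference obeys $\dot x_d=H(x_d)$ with $H$ locally Lipschitz, and it starts in a known compact forward invariant set $\D$.
\end{assumption}

Write $\D_\eta$ for the closed $\eta$-neighbourhood of $\D$, and $[s]_+=\max\{s,0\}$. With $e=x-x_d$ and $z=(e,x_d)$, the augmented system is
\begin{equation}\label{eq:aug}
\dot z=F(z)+G(z)u+\Delta F(z,w)+\xi,
\end{equation}
\[
F=\begin{pmatrix}f(x)-H(x_d)\\H(x_d)\end{pmatrix},\qquad
G=\begin{pmatrix}g(x)\\0\end{pmatrix},\qquad
\Delta F=\begin{pmatrix}\Delta f(x,w)\\0\end{pmatrix}.
\]
The original problem has $\xi=0$. The small measurable disturbance $\xi$ is included to measure robustness.

\begin{assumption}\label{as:lyap}
There are a known $C^1$ function $L_2(z)$, a known locally Lipschitz feedback $u_s(z)\in\U$, a known level $b_0$ and some $\eta_0\in(0,1]$ with the following properties. The function $L_2$ tends to infinity with $\|e\|$, uniformly for bounded $x_d$, and
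\[
\nabla L_2^T\,(F+Gu_s+\Delta F+\xi)<0
\]
whenever $L_2(z)\ge b_0$, $x_d\in\D_{\eta_0}$, $w\in\mathcal W$ and $\|\xi\|\le\eta_0$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:lyap} concerns only large errors. The stability proof in \cite{MG} uses more, namely $z^T(F+Gu^*)\le-\lambda\|z\|^2$ for a constant $\lambda>0$ and a feedback $u^*\in\U$. Under that condition take $L_2=\frac12z^Tz$ and $u_s=-u_m\tanh(G^Tz)$. Since $s\tanh s\ge|s|-1$, one has $z^T(F+Gu_s)\le-\lambda\|z\|^2+mu_m$. Assumption~\ref{as:lyap} follows for the nominal system and for every bounded $\Delta F$.
\end{remark}

\noindent\textbf{Control objective.} Make $\limsup_{t\to\infty}\|e(t)\|$ as small as it could be made with full knowledge of the plant.

\subsection{Preliminaries on the smallest residual set}

A \emph{causal controller} assigns a measurable input with values in $\U$ to each initial state and each signal $(w,\xi)$, so that signals agreeing almost everywhere on $[0,t]$ produce inputs agreeing almost everywhere on $[0,t]$. It may know the plant, measure the perturbations and have unlimited memory.

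An \emph{$\eta$-solution} is a solution of \eqref{eq:aug} with $\|\xi\|\le\eta$, followed for as long as $x_d\in\D_\eta$. Conditions as $t\to\infty$ refer to those $\eta$-solutions that are followed forever. For $0<\eta\le\eta_0$ and $b\ge b_0+1$, a causal controller is \emph{$(\eta,b)$-admissible} if all its $\eta$-solutions starting in $\{L_2\le b_0\}$ stay in $\{L_2\le b-1\}$. Define
\begin{equation}\label{eq:rho}
\rho(\eta,b)=\inf_{\substack{(\eta,b)\text{-admissible}\\ \text{controllers}}}\ \sup_{\substack{\eta\text{-solutions with}\\ L_2(z(0))\le b_0}}\ \limsup_{t\to\infty}\|e(t)\|,
\qquad \rho^*=\inf_{\eta,b}\rho(\eta,b).
\end{equation}
These numbers are finite because $u_s$ is admissible. The value $\rho(\eta,b)$ does not increase when $\eta$ decreases or $b$ increases.

The disturbance margin is a mild restriction. By Lemma~\ref{lem:fb}, any locally Lipschitz time-invariant feedback, static or dynamic, whose closed loop is UUB for $\xi=0$ has ultimate bound at least $\rho^*$.

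\section{Background on Critic-Only Tracking}\label{sec:back}

\subsection{Discounted cost and critic NN}

The usual running cost is $\bar u(z,u)=e^TQe+C(u)$, where $Q$ and $R=\operatorname{diag}(R_i)$ are positive definite and
\[
C(u)=2u_m\sum_{i=1}^mR_i\int_0^{u_i}\tanh^{-1}(s/u_m)\,ds .
\]
On $\U$ one has $0\le C\le C_M:=2u_m^2(\ln2)\operatorname{tr}R$. For any vector $p$, differentiation gives
\begin{equation}\label{eq:tanh}
\operatorname*{arg\,min}_{u\in\U}\{p^TGu+C(u)\}=-u_m\tanh\Big(\frac1{2u_m}R^{-1}G^Tp\Big).
\end{equation}
In \cite{MG}, the value function with discount $\gamma$ is approximated by $\hat W^T\vartheta(z)$, where $\vartheta(0)=0$. The control $\hat u$ is \eqref{eq:tanh} with $p=\nabla\vartheta^T\hat W$.

\subsection{The existing variable gain law}\label{sec:old}

With HJB error $\hat e$ and gain $g_1=|\hat e|^{k_2}+l$, the law of \cite{MG} has the form
\[
\dot{\hat W}=-\alpha g_1\bar\phi\,\hat e+\tfrac\alpha2\,\Xi\,\nabla\vartheta\,G(I_m-\mathcal B)G^Tz+\alpha g_1\mathcal K\hat W .
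\]
Here $\bar\phi$ is a scalar multiple of $\nabla\vartheta(F+G\hat u)-\gamma\vartheta$, the indicator $\Xi$ is active when $\|z\|$ is not decreasing, $\mathcal B$ is diagonal, and $\mathcal K$ contains the design gains $K_1,K_2$.

No choice of gains makes the residual set arbitrarily small. Since $F(0)=0$ in \cite{MG}, the point $z=0$, $\hat W=0$ is an equilibrium for all gains. There the weight error equals the ideal weight vector, and the theorem in \cite{MG} has no excitation hypothesis that excludes this solution.

The tracking error meets a separate obstruction when the reference does not decay. In the first example of \cite{MG}, $x_{d1}=A\sin\varphi$ with $\dot\varphi=7$, and $\dot e_1=-e_1+e_2-x_{d1}$ for every input. Suppose $\limsup\|e\|=\rho<\infty$. Multiplying by $\sin\varphi$, integrating by parts and taking time averages $\langle\cdot\rangle$ gives
\[
A/2=\big\langle e_1(7\cos\varphi-\sin\varphi)+e_2\sin\varphi\big\rangle\le\rho\sqrt{51/2}.
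\]
Thus $\rho\ge A/\sqrt{102}$ for every controller. A general theorem must therefore be stated relative to a quantity such as \eqref{eq:rho}.

\section{Variable Gain Law with Rectified HJB Error}\label{sec:law}

\subsection{Update law}

Fix $b\ge b_0+1$. The critic proposes an action $a\in\U$, and the applied input is
\begin{equation}\label{eq:blend}
u=\chi(z)a+(1-\chi(z))u_s(z)\in\U,\qquad \chi(z)=\min\{1,[b-L_2(z)]_+\}.
\end{equation}
With $\F(z,a)=F+G[\chi a+(1-\chi)u_s]$, the system becomes
\begin{equation}\label{eq:sys}
\dot z=\F(z,a)+\Delta F(z,w)+\xi .
\end{equation}

A critic is specified by a resolution $\eta\in(0,1]$ and a compact set $\Omega$ on which $x_d\in\D_{\eta/2}$. Let $\Omega^+$ be the closed $\eta/2$-neighbourhood of $\Omega$. The receptive radius, sampling period and mesh are
\[
r=\eta^2,\qquad h=\eta^4,\qquad \delta=\eta^6 .
\]
Choose centres $c_1,\dots,c_N$ so that each point of $\Omega^+$ is within $\delta$ of a centre. With the performance output $\ell(z)=\|e\|$, put
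\[
\ell_j=\ell(c_j),\qquad \bar\ell=1+\max_j\ell_j,\qquad \beta=\frac{\eta^2}{N\bar\ell}.
\]
Let $I(z)=\{j:\|z-c_j\|\le r\}$ for $z\in\Omega$, and $I(z)=\emptyset$ otherwise. For any weight vector write $\hat W_I=\min_{i\in I}\hat W_i$ and $\hat W_\emptyset=\bar\ell$. The critic is the min-pooling layer
\[
\hat V(z)=\hat W_{I(z)} .
\]
Unit $j$ carries the action
\begin{equation}\label{eq:act}
a_j(z)=-u_m\tanh\Big(\frac1{2u_mh}R^{-1}G(z)^T(z-c_j)\Big).
\end{equation}

The weights start at zero. At time $t_k=t_0+kh$, with $z_k=z(t_k)\in\Omega$, select a unit $j_k\in I(z_k)$ of least weight and hold $a=a_{j_k}(z_k)$ until $t_{k+1}$. Then compute the \emph{rectified HJB error}
\begin{equation}\label{eq:err}
\hat e_k=\Phi_{j_k}\big(\hat V(z_{k+1})\big)-\hat W_{j_k},\qquad \Phi_j(v)=v+\beta[\ell_j-v]_+,
\end{equation}
and update one weight:
\begin{equation}\label{eq:law}
\hat W_{j_k}\leftarrow\hat W_{j_k}+\alpha_k[\hat e_k]_+,\qquad
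\alpha_k=\min\{1,\ \alpha(|\hat e_k|^{k_2}+l)\}.
\end{equation}
The constants $\alpha,k_2,l>0$ are arbitrary, and $\alpha_k\ge\ua:=\min\{1,\alpha l\}$. This is a variable gain gradient step on $\frac12[\hat e_k]_+^2$ with the target frozen. It differs from the law in Section~\ref{sec:old} in two respects.
\begin{itemize}
\item The weights only increase, and there is no leakage term.
\item The error is modelled on the equation $\min_u\max_w\nabla V^T\dot z+\gamma[\ell-V]_+=0$ with $\gamma=\beta/h$. Without the positive part this is a normalized discounted HJB equation, in which a period of small error can compensate for a later excursion. The positive part removes that compensation. The equation is only a motivation and is not used in the proofs.
\end{itemize}

A \emph{transition of unit $j$} is a solution of \eqref{eq:sys} on $[0,h]$ with $j\in I(z(0))$, $a=a_j(z(0))$, $\|\xi\|\le\eta/2$ and $x_d\in\D_{\eta/2}$ throughout. Its \emph{type} is $(j,I(z(h)))$, and $\mathcal T$ is the finite set of all types. Optionally, after each online update and before the next selection, \eqref{eq:law} may also be applied to finitely many recorded or simulated transitions.

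The \emph{ideal weight vector} $W$ is the least nonnegative solution of
\begin{equation}\label{eq:ideal}
W_j\ge\Phi_j(W_I)\qquad\text{for all }(j,I)\in\mathcal T .
\end{equation}
To see that it exists, note that each $\Phi_j$ is continuous and nondecreasing and maps $[0,\bar\ell]$ into itself. Start from zero and iterate $W_j\leftarrow\max_{I:(j,I)\in\mathcal T}\Phi_j(W_I)$, an empty maximum being zero. The iterates increase, stay below every nonnegative solution, and converge to a solution in $[0,\bar\ell]^N$. Put $V(z)=W_{I(z)}$ and $\tilde W=W-\hat W$.

An update of type $(j,I)$ raises $\hat W_j$ to at most $\max\{\hat W_j,\Phi_j(\hat W_I)\}$. By \eqref{eq:ideal} and induction,
\begin{equation}\label{eq:order}
0\le\hat W\le W\qquad\text{at all times.}
\end{equation}
Let $v_k$ be the value of $\hat V(z_k)$ when $j_k$ is selected, let $v_k^+$ be the value of $\hat V(z_{k+1})$ in \eqref{eq:err}, and let $v_{k+1}$ be its value after the updates at $t_{k+1}$. Let $D_k$ be the total increase of the weights at $t_{k+1}$. Then
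\begin{equation}\label{eq:D}
v_k^+\le v_{k+1}\le v_k^++D_k,\qquad [\hat e_k]_+\le D_k/\ua,\qquad \sum_kD_k\le N\bar\ell .
\end{equation}
Substituting these bounds in \eqref{eq:err} gives the dissipation inequality
\begin{equation}\label{eq:diss}
v_{k+1}-v_k+\beta[\ell_{j_k}-v_{k+1}]_+\le 2D_k/\ua .
\end{equation}
Relations \eqref{eq:order}--\eqref{eq:diss} hold at every resolution, provided that the observed steps are transitions.

\subsection{Proof of stability and optimality of the residual set}

On the closed unit neighbourhood of $\{L_2\le b,\ x_d\in\D_1\}$, let $M-1$ bound $\|\F+\Delta F\|$, and let $L>0$ be a Lipschitz constant of $\F+\Delta F$ in $z$, both uniformly in $a$ and $w$. The resolution is required to satisfy
\begin{equation}\label{eq:small}
\eta\le\min\Big\{\eta_0,\ \frac1{20M^2},\ \frac1{32L},\ \frac1{8C_M}\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:plant}--\ref{as:lyap} and \eqref{eq:small} hold, and take $\Omega=\{L_2\le b,\ x_d\in\D_{\eta/2}\}$. Apply $u_s$ until the first time $t_0$ at which $z\in\Omega$, and apply \eqref{eq:blend}--\eqref{eq:law} afterwards. Consider any initial state, any $w$, and any $\xi$ with $\|\xi\|\le\eta/2$, such that $x_d$ remains in $\D_{\eta/2}$. This includes every solution with $\xi=0$ and $x_d(0)\in\D$.
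\begin{enumerate}
\item[(i)] The time $t_0$ is finite, $z(t)\in\Omega$ for $t\ge t_0$, and with $\hat\rho=\rho(\eta,b)+4\eta^2$,
\[
\limsup_{t\to\infty}\|e(t)\|\le\hat\rho,\qquad
\int_{t_0}^\infty\big[\|e(t)\|-\hat\rho\big]_+dt\le\frac{2hN\bar\ell}{\ua\beta}.
\]
\item[(ii)] Every component of $\tilde W$ is nonnegative and nonincreasing, $\hat W$ converges, and $\sum_k|\hat e_k|\le3N\bar\ell/\ua$. If every type in $\mathcal T$ is used infinitely often, online or in the optional updates, then $\tilde W\to0$.
\item[(iii)] The worst-case ultimate bound of this controller, in the sense of \eqref{eq:rho} with margin $\eta/2$, lies in $[\rho^*,\hat\rho]$. For every $\varepsilon>0$ there is $b$ such that $\hat\rho\le\rho^*+\varepsilon$ for all sufficiently small $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: invariance.} Under $u_s$, Assumption~\ref{as:lyap} and compactness bound $\dot L_2$ above by a negative constant on each set $\{b_0\le L_2\le b',\ x_d\in\D_{\eta_0}\}$. Hence $t_0<\infty$. Since $u=u_s$ wherever $L_2\ge b$, no transition leaves $\Omega$, and neither does the closed loop.

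\emph{Step 2: weights.} Monotonicity and convergence follow from \eqref{eq:order}. By \eqref{eq:D}, $\sum[\hat e_k]_+\le N\bar\ell/\ua$. Also $\hat e_k\ge v_{k+1}-v_k-D_k$ and $v_0=0$, so all partial sums of $\hat e_k$ are at least $-N\bar\ell$. The identity $|s|=2[s]_+-s$ gives the stated bound. If a type is used infinitely often, the corresponding increments tend to zero, so the limit of $\hat W$ satisfies that inequality of \eqref{eq:ideal}. If this holds for all types, the limit is a solution below $W$ and therefore equals $W$.

\emph{Step 3: the ideal critic.} The hypotheses (H1)--(H3) of Section~\ref{sec:app} hold. Indeed, (H1) and (H2) follow from \eqref{eq:small}. By \eqref{eq:tanh} with $p=(z-c_j)/h$, and since $0\le\chi\le1$,
\[
(z-c_j)^T[\F(z,a_j(z))-\F(z,a)]\le hC_M\le\eta^3/8\qquad(a\in\U),
\]
which is (H3).

Take $\rho>\rho(\eta,b)$ and an $(\eta,b)$-admissible controller $\pi$ with worst-case ultimate bound at most $\rho$. From any $z^\circ\in\Omega$, control \eqref{eq:sys} by $a=u_s(z)$ until $L_2\le b_0$, and then by $\pi$, started at the state reached and fed with the subsequent perturbation. This controller is causal. Consider a solution with $\|\xi\|\le\eta$ that stays in $\Omega^+$, so that $x_d\in\D_\eta$ throughout. Its first phase is finite, as in Step~1. For the second phase, compare it with the solution of \eqref{eq:aug} under $\pi$. That solution has the same reference, because the reference does not depend on the input. It therefore stays in $\{L_2\le b-1\}$, where $\chi=1$, and the two solutions coincide by uniqueness. Thus $\limsup\|e\|\le\rho$.

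This verifies (B2) of Lemma~\ref{lem:value}, and (B1) is vacuous by Step~1. Applying the lemma and letting $\rho$ decrease to $\rho(\eta,b)$ gives
\begin{equation}\label{eq:Vbound}
\hat V(z)\le V(z)\le\rho(\eta,b)+2\eta^2\qquad(z\in\Omega).
\end{equation}

\emph{Step 4: tracking error.} Summing \eqref{eq:diss} and using \eqref{eq:Vbound},
\[
\sum_k\big[\ell_{j_k}-\rho(\eta,b)-2\eta^2\big]_+\le\frac{2N\bar\ell}{\ua\beta}.
\]
On $[t_k,t_{k+1}]$ one has $\ell(z(t))\le\ell_{j_k}+r+Mh\le\ell_{j_k}+2\eta^2$. The terms of the series tend to zero, which gives the first estimate in (i). Multiplying the series by $h$ gives the second.

\emph{Step 5: sharpness.} By Step~1 the controller is $(\eta/2,b+1)$-admissible, so its worst-case bound is at least $\rho^*$. Choose $(\eta',b)$ with $\rho(\eta',b)\le\rho^*+\varepsilon/2$. Every $\eta\le\eta'$ satisfying \eqref{eq:small} and $8\eta^2\le\varepsilon$ then gives $\hat\rho\le\rho^*+\varepsilon$.
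\end{proof}

\begin{remark}
Apart from Assumption~\ref{as:lyap}, the design depends on $f$ and $\Delta f$ only through the bounds $M$ and $L$. One controller therefore attains $\rho(\eta,b)+4\eta^2$ for each plant with those bounds, with $\rho(\eta,b)$ computed for that plant. If the perturbation is a fixed locally Lipschitz function $d(x)$, the comparison is with controllers that know $d$, and not with the worst case over $\|d\|\le d_M$.
\end{remark}

\begin{remark}
The gains $\alpha,k_2,l$ do not enter $\hat\rho$. By (i), the total time after $t_0$ with $\|e\|\ge\hat\rho+\varepsilon$ is at most $2hN\bar\ell/(\ua\beta\varepsilon)$, uniformly in the initial state and the perturbation. The time of the last such excursion is finite, but no uniform bound on it is claimed.
\end{remark}

\subsection{Asymptotic tracking}

When $\rho^*=0$, repeated refinement of the critic does not by itself give $e\to0$, because each new critic may explore all of $\Omega$. Exploration must be confined to shrinking neighbourhoods, and the next assumption makes this possible.

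\begin{assumption}\label{as:hold}
One has $\rho^*=0$. Moreover, there is $\theta>0$ such that, for all sufficiently small $s$ and all $0<\eta\le s$, some causal controller gives
\[
\sup_t\|e(t)\|\le s^\theta,\qquad \limsup_{t\to\infty}\|e(t)\|\le\eta^\theta
\]
on all $\eta$-solutions with $\|e(0)\|\le s$. Neither $\theta$ nor these controllers need be known.
\end{assumption}

By Lemma~\ref{lem:fb}, Assumption~\ref{as:hold} holds if some locally Lipschitz static feedback with values in $\U$ makes $e=0$ uniformly globally asymptotically stable and locally exponentially stable. That feedback may use the unmeasured signal $w$.

Put $s_i=2^{-i!}$ and $\tau_i=s_{i+1}/4$. List in a sequence all triples $(i_0,\eta,b)$ such that $i_0\ge2$, $1/\eta$ and $b-b_0$ are positive integers and $\eta\le\tau_{i_0}$. Each triple defines a \emph{stage}, during which \eqref{eq:blend} is used with that value of $b$. A stage has one critic for each level $i\ge i_0$, created when first needed. Level $i_0$ is the critic of Theorem~\ref{th:main} with parameters $(\eta,b)$. Level $i>i_0$ has
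\[
\eta_i=s_{i+2},\qquad \Omega_i=\{\|e\|\le s_{i-1},\ x_d\in\D_{\eta_i/2}\}.
\]
The stage applies $u_s$ until $L_2\le b$ and then starts an episode at level $i_0$. An \emph{episode at level $i$} uses only the critic of that level and proceeds as follows.
\begin{enumerate}
\item If $\hat V(z)>\tau_i$ at the start, discard the stage and begin the next one.
\item Otherwise run \eqref{eq:act}--\eqref{eq:law}. If $\hat V(z)>2\tau_i$ after an update, the episode \emph{fails}. Start an episode at level $i-1$, or discard the stage if $i=i_0$.
\item If after an update the episode has not failed, has lasted at least one time unit, and $\|e\|\le s_{i+1}$, it \emph{succeeds}. Start an episode at level $i+1$.
\end{enumerate}
Within a stage, weights are kept between episodes. A sample outside the critic's set has $\hat V=\bar\ell>2\tau_i$ and ends the episode, so the selection of a unit is always possible.

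\begin{theorem}\label{th:zero}
Let Assumptions~\ref{as:plant}--\ref{as:hold} hold and let $\xi=0$. For every $x(0)$, every $x_d(0)\in\D$ and every $w$, the supervised closed loop is defined for all $t\ge0$, with finitely many samples in each bounded interval. The input lies in $\U$, the state is bounded, the weights of each critic converge, and $e(t)\to0$.
\end{theorem}

\begin{proof}
Within a stage, $\{L_2\le b\}$ is reached in finite time and is invariant. Each rise in level takes at least one time unit. Hence only finitely many sampling periods are used in bounded time, and samples do not accumulate. All observed steps are transitions, so \eqref{eq:order}--\eqref{eq:diss} apply to every critic, and its weights converge.

\emph{Step 1: some triple is never discarded.} Take $b$ large enough that $\chi=1$ on $\{\|e\|\le1,\ x_d\in\D_1\}$. This set contains $\Omega_i^+$ for all $i>i_0$. On it, \eqref{eq:sys} equals \eqref{eq:aug}, with bounds independent of $b$ and $i$. Since $s_i=s_{i-1}^{\,i}$, one can choose $i_0$ so large that every level $i>i_0$ satisfies (H1)--(H3), Assumption~\ref{as:hold} applies with $s=2s_i$, and
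\[
2s_i\le s_{i-1},\qquad (2s_i)^\theta+\eta_i^2\le s_{i-1},\qquad \eta_i^\theta+2\eta_i^2\le\tau_i .
\]
Let $\|e\|\le2s_i$ and $x_d\in\D$, and use the controller of Assumption~\ref{as:hold} from this state. A transition that ends outside $\Omega_i$ ends with $\|e\|>s_{i-1}$, so the second inequality gives (B1) of Lemma~\ref{lem:value}. Condition (B2) holds with $\rho=\eta_i^\theta$. By that lemma and \eqref{eq:order}, the critic of level $i$ always has $\hat V\le\tau_i$ at such states.

An episode at level $i>i_0$ follows either a success at level $i-1$ or a failure at level $i+1$. In the first case it starts with $\|e\|\le s_i$. In the second case it starts one step after a sample in $\Omega_{i+1}$, so $\|e\|\le s_i+M\eta_{i+1}^4\le2s_i$. Thus rule~1 never discards the stage at a level above $i_0$.

Finally, since $\rho^*=0$, one can enlarge $b$ and choose $\eta$ so that the triple is listed, \eqref{eq:small} holds and $\rho(\eta,b)+2\eta^2\le\tau_{i_0}$. By \eqref{eq:Vbound}, level $i_0$ never discards the stage either. The supervisor therefore settles on this triple or on an earlier one.

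\emph{Step 2: any stage that is never discarded gives $e\to0$.} Fix a level $i$. A failed episode raises $v_k$ by more than $\tau_i$. By \eqref{eq:diss}, it raises the sum of that critic's weights by more than $\ua\tau_i/2$. Hence level $i$ fails only finitely often.

No episode lasts forever. Otherwise, from some step on, $v_{k+1}\le2\tau_i$ and $\ell_{j_k}>s_{i+1}-r\ge3\tau_i$. Summing \eqref{eq:diss} would then contradict \eqref{eq:D}.

The level thus changes infinitely often, each time by one. Every move from $i+1$ to $i$ occurs finitely often, so every move from $i$ to $i+1$ does too. Consequently the level tends to infinity. At a level $i>i_0$, each sampling interval begins with $\|e\|\le s_{i-1}$ and has length $\eta_i^4$, and $\|\dot z\|$ is bounded throughout the stage. It follows that $e(t)\to0$.
\end{proof}

\subsection{Inclusion of the running cost}

The same critic can account for control effort. Append to $z$ the controller state $\zeta$, where
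\[
\dot\zeta=\nu\big(\bar u(z,u)-\zeta\big),\qquad \zeta(t_0)=0,
\]
and include this equation in $\F$. Let $\bar u_M$ bound $\bar u$ on $\{L_2\le b,\ x_d\in\D_1\}\times\U$. For a prescribed radius $\rho$ and a weight $\kappa\in(0,1]$, build the critic on $\Omega\times[-1,\bar u_M+1]$, with $\Omega$ as in Theorem~\ref{th:main} and
\[
\ell(z,\zeta)=\max\{\kappa\zeta,\ \|e\|-\rho,\ 0\}.
\]
In place of \eqref{eq:act}, let $a_j$ minimize $((z,\zeta)-c_j)^T\F(z,\zeta,a)$ over $a\in\U$. This minimization does not involve $f$ or $\Delta f$.

\begin{theorem}\label{th:cost}
Let Assumptions~\ref{as:plant}--\ref{as:lyap} hold. Suppose that, for some $T>0$, an $(\eta',b)$-admissible controller guarantees
\[
\limsup_{t\to\infty}\|e(t)\|\le\rho,\qquad \limsup_{t\to\infty}\frac1T\int_t^{t+T}\bar u\,ds\le J
\]
on its $\eta'$-solutions starting in $\{L_2\le b_0\}$. Let $\varepsilon>0$, and choose $\nu,\kappa>0$ with $\nu JT\le\varepsilon/2$ and $\kappa(J+\varepsilon)\le\varepsilon$. For all sufficiently small $\eta$, the extended critic gives
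\[
\limsup_{t\to\infty}\|e(t)\|\le\rho+\varepsilon,\qquad \limsup_{t\to\infty}\frac1t\int_0^t\bar u\,ds\le J+\varepsilon
\]
for $\xi=0$ and all $x(0)$, $x_d(0)\in\D$ and $w$.
\end{theorem}

\begin{proof}
The output $\ell$ is nonnegative and $1$-Lipschitz. The gradient of $C$ has only logarithmic singularities, so $C$ is H\"older continuous with exponent $3/4$. The extended vector field therefore varies by $O(\eta^{3/2})$ over distances $2r$. Hence (H1) and (H2) hold for small $\eta$, and (H3) holds by construction. In the lemmas, $\xi$ now also acts on $\zeta$. For $\eta\le\nu$, no transition leaves the extended set.

Take $\eta\le\eta'$ and use the given controller as $\pi$ in Step~3 of the proof of Theorem~\ref{th:main}. Splitting the convolution that defines $\zeta$ into windows of length $T$ shows that the comparison solutions satisfy
\[
\limsup_{t\to\infty}\zeta\le\frac{\nu TJ}{1-\exp(-\nu T)}+\frac\eta\nu\le J(1+\nu T)+\frac\eta\nu .
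\]
They also satisfy $\limsup\|e\|\le\rho$. Lemma~\ref{lem:value} and Step~4 of the same proof now give, for the closed loop and small $\eta$,
\[
\limsup_{t\to\infty}\ell\le\kappa\Big(J+\frac\varepsilon2+\frac\eta\nu\Big)+4\eta^2\le\kappa(J+\varepsilon)\le\varepsilon .
\]
Thus $\limsup\|e\|\le\rho+\varepsilon$ and $\limsup\zeta\le J+\varepsilon$. Since $\bar u=\zeta+\dot\zeta/\nu$ and $\zeta$ is bounded, the bound on the average follows.
\end{proof}

\section{Results for Two Examples}\label{sec:ex}

\subsection{A saturated scalar plant}

Let $\dot x=-x+u+w$ with $|w|\le d_M$, and let $x_d\equiv x^\circ>0$. Assumption~\ref{as:lyap} holds with $L_2=e^2/2$ and $u_s=0$. For this plant
\[
\rho^*=[x^\circ+d_M-u_m]_+ .
\]
The lower bound follows by taking $w\equiv-d_M$. For the upper bound, let $u$ be $x^\circ-w$ clipped to $\U$. Then $|\dot e+e|\le[x^\circ+d_M-u_m]_+$, and Lemma~\ref{lem:fb} applies. If $x^\circ+d_M\le u_m$, this feedback gives $\dot e=-e$, so Theorem~\ref{th:zero} yields $e\to0$ without measuring $w$. The supervised critic thus tracks asymptotically exactly when this is possible, including the case of equality.

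Discounted optimality does not give this conclusion. Let $d_M=0$ and $x^\circ<u_m$, and let $e_s$ be the unique root of
\[
e_s+x^\circ=-u_m\tanh\Big(\frac{Qe_s}{(1+\gamma)u_mR}\Big).
\]
Then $e_s\ne0$. The constant trajectory $e\equiv e_s$ satisfies the minimum principle for $\int_0^\infty\exp(-\gamma t)\,\bar u\,dt$, with constant current-value costate $2Qe_s/(1+\gamma)$. By strict convexity it is the unique optimal trajectory from $e_s$. Hence even the exact discounted-optimal controller, which \cite{MG} approximates, has ultimate bound at least $|e_s|$, although $\rho^*=0$.

\subsection{An unavoidable learning transient}

Let $m=n\ge2$, $u_m=1$, $x=(x_1,x')$ and $x_d\equiv(n+1,0,\dots,0)$. For $\sigma\in\{-\frac12,\frac12\}^{n-1}$, consider
\[
\dot x=-x+u+d_\sigma(x),\qquad d_\sigma(x)=\big([1-4\|x'-\sigma\|_\infty]_+,0,\dots,0\big).
\]
The perturbation is matched, bounded by $1$ and $4$-Lipschitz, and Assumption~\ref{as:lyap} holds with $L_2=\|e\|^2/2$ and $u_s=0$. The constant input $(1,\sigma)$ drives $x$ to $(2,\sigma)$. By Lemma~\ref{lem:fb},
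\[
\rho^*\le\sqrt{(n-1)^2+(n-1)/4}\le n-\tfrac78 .
\]

Take any deterministic controller that observes the state and is not told $\sigma$, and run it from $x(0)=0$ with $d=0$. Then $\|x\|_\infty\le1$, $\|\dot x\|_\infty\le2$ and $\|e\|\ge n$. The $2^{n-1}$ supports of the functions $d_\sigma$ are at least $1/2$ apart in the maximum norm. One of them is therefore not visited before time $(2^{n-1}-1)/4$. For that $\sigma$ the true trajectory is the same until then, so
\[
\|e(t)\|\ge\rho^*+\tfrac78\qquad\text{for }0\le t<(2^{n-1}-1)/4 .
\]
Exponential dependence of the transient on the dimension is thus unavoidable in this class of plants.

\section{Conclusion}\label{sec:con}

Given the control coupling and a feedback that keeps the state bounded, a variable gain critic driven by a rectified HJB error approaches the smallest robust residual set of an uncertain input-constrained plant. Under the additional Assumption~\ref{as:hold}, a supervised version removes the residual error altogether. These guarantees have a price. The critic has exponentially many units, the input may switch rapidly, and exact convergence uses unbounded memory and sampling rate. Optimality for the discounted cost is not claimed, and the transient bound of Theorem~\ref{th:main} is not claimed to be sharp. Finding structured plants for which a small critic gives the same guarantee is a natural next problem.

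\section{Appendices}\label{sec:app}

The first two lemmas concern a critic for a system of the form \eqref{eq:sys}, with any nonnegative $1$-Lipschitz output $\ell$. The set $\Omega$ need not be invariant. The following hypotheses are required for all $a\in\U$ and $w\in\mathcal W$.
\begin{itemize}
\item[(H1)] $\|\F(z,a)+\Delta F(z,w)\|\le M-1$ on $\Omega^+$, and $20M^2\eta\le1$.
\item[(H2)] $\F(\cdot,a)+\Delta F(\cdot,w)$ varies by at most $\eta/16$ between points of $\Omega^+$ at distance at most $2r$.
\item[(H3)] $(z-c_j)^T[\F(z,a_j(z))-\F(z,a)]\le\eta^3/8$ for $z\in\Omega$ and $j\in I(z)$.
\end{itemize}

\begin{lemma}\label{lem:step}
Assume (H1)--(H3). Let $z(\cdot)$ be a transition of unit $j$ with perturbation $(w,\xi)$. Put $p=z(0)-c_j$ and $\xi'=\xi+\eta p/(2r)$, so that $\|\xi'\|\le\eta$. Let $y(\cdot)$ solve \eqref{eq:sys} with perturbation $(w,\xi')$, with any measurable action $a(t)\in\U$, and with $\|y(0)-c_j\|\le\delta$. Then $y$ stays in $\Omega^+$ on $[0,h]$, and
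\[
\|z(h)-y(h)\|\le r-\delta .
\]
\end{lemma}

\begin{proof}
By (H1), $\eta\le1/20$, and both speeds are at most $M$ in $\Omega^+$. Since $r+\delta+Mh\le2r<\eta/2$, both solutions stay within $2r$ of $z(0)$, and hence in $\Omega^+$. Subtract their integral equations and freeze the state argument at $z(0)$. The terms $\xi$ and $\Delta F(z(0),w)$ cancel, leaving
\[
z(h)-y(h)=\Big(1-\frac{\eta^3}2\Big)p+h\psi+E,\qquad
\psi=\frac1h\int_0^h\big[\F(z(0),a_j(z(0)))-\F(z(0),a(t))\big]dt .
\]
The remainder $E$ consists of $c_j-y(0)$ and two freezing errors. By (H2), $\|E\|\le\delta+2h\eta/16=\eta^6+\eta^5/8$. Moreover $\|p\|\le r$, $\|\psi\|\le2M$, and $p^T\psi\le\eta^3/8$ by (H3). Therefore
\begin{align*}
\Big\|\Big(1-\frac{\eta^3}2\Big)p+h\psi\Big\|^2
&\le\Big(r-\frac{\eta^5}2\Big)^2+\frac{\eta^7}4+4M^2\eta^8\\
&\le\Big(r-\frac{\eta^5}2\Big)^2+\frac9{20}\eta^7\le\Big(r-\frac{\eta^5}4\Big)^2 .
\end{align*}
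The last step holds because the two squares differ by $\eta^7/2-3\eta^{10}/16$. Hence $\|z(h)-y(h)\|\le r-\eta^5/8+\eta^6\le r-\eta^6$.
\end{proof}

\begin{lemma}\label{lem:value}
Assume (H1)--(H3), and let $z^\circ\in\Omega$ and $\rho\ge0$. Suppose that some causal controller for \eqref{eq:sys} has the following properties on every solution $y$ with $y(0)=z^\circ$ and $\|\xi\|\le\eta$.
\begin{itemize}
\item[(B1)] As long as $y$ has stayed in $\Omega^+$, it is at distance greater than $r$ from every point outside $\Omega$ at which a transition ends.
\item[(B2)] If $y$ stays in $\Omega^+$ forever, then $\limsup_{t\to\infty}\ell(y(t))\le\rho$.
\end{itemize}
Then $V(z^\circ)\le\rho+2\eta^2$.
\end{lemma}

\begin{proof}
Call unit $j$ \emph{bad}, and set $\iota_j=1$, if $\ell_j>\rho+\delta$. Otherwise set $\iota_j=0$. Define
\[
P^0_j=0,\qquad P^{k+1}_j=\max_{I:(j,I)\in\mathcal T}\Big(\iota_j+\min_{i\in I}P^k_i\Big),
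\]
where an empty maximum is $0$ and an empty minimum is $\infty$. The sequence is nondecreasing. Its limit $P\in\{0,1,\dots,\infty\}^N$ is the least nonnegative solution of
\begin{equation}\label{eq:rank}
P_j\ge\iota_j+\min_{i\in I}P_i\qquad\text{for all }(j,I)\in\mathcal T .
\end{equation}

\emph{Step 1: finite components of $P$ are less than $N$.} Suppose that an integer $q\ge0$ is not a value of $P$ but some finite component exceeds it. Subtract one from all finite components above $q$. Consider an inequality \eqref{eq:rank} with $P_j$ finite, and let $i$ attain its minimum before the subtraction. If $P_i$ and $P_j$ are on the same side of $q$, the inequality is preserved. Otherwise $P_i<q<P_j$, and $P_j-1\ge P_i+1$ preserves it. This contradicts minimality. The finite values therefore form an initial segment of the nonnegative integers, and each is less than $N$.

\emph{Step 2: a unit $j^\circ$ with $\|c_{j^\circ}-z^\circ\|\le\delta$ has $P_{j^\circ}<\infty$.} Suppose not. A perturbation that defeats the given controller will be built one sampling interval at a time. By causality, later choices do not change the solution on earlier intervals.

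The basic move is as follows. Suppose that $y$ is within $\delta$ of $c_j$ at the start of an interval, and choose any $(j,I)\in\mathcal T$. Take a transition $z(\cdot)$ of this type and apply the perturbation $(w,\xi')$ of Lemma~\ref{lem:step}. Whatever the controller does, $y$ stays in $\Omega^+$ and ends within $r-\delta$ of $z(h)$. By (B1), $z(h)\in\Omega$. A centre $c_i$ within $\delta$ of the new value of $y$ is within $r$ of $z(h)$, so $i\in I$. The move can then be repeated from unit $i$.

Let $\bar P$ be the largest finite component of $P$, or zero if there is none. Choose $K$ such that $P^K_j\ge\bar P+2$ whenever $P_j=\infty$. If the current unit has $P^k_j\ge\bar P+2$, then $k\ge1$. Making the move with a type that attains the maximum defining $P^k_j$ leads to a unit $i$ with
\[
P^{k-1}_i\ge\bar P+2-\iota_j .
\]
Start from $j^\circ$ with $k=K$. Since $P^0=0$, one of the first $K$ moves is made from a bad unit. After the first such move, the new unit has $P_i\ge\bar P+1$, so $P_i=\infty$, and the procedure restarts with $k=K$.

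The resulting solution stays in $\Omega^+$ and is within $\delta$ of a bad centre at infinitely many sampling instants. There are finitely many centres, so $\limsup\ell(y)\ge\min_{j\text{ bad}}\ell_j-\delta>\rho$. This contradicts (B2).

\emph{Step 3: comparison.} Put $\bar W_j=\rho+\delta+\beta\bar\ell P_j$, which may be infinite. Let $(j,I)\in\mathcal T$ with $P_j<\infty$. By \eqref{eq:rank}, $I$ is nonempty, and $v=\bar W_I$ is finite and at least $\rho+\delta$. Hence
\[
\Phi_j(v)\le v+\beta\bar\ell\,\iota_j\le\bar W_j .
\]
By induction, all the iterates defining $W$ lie below $\bar W$. Since $j^\circ\in I(z^\circ)$,
\[
V(z^\circ)\le\bar W_{j^\circ}\le\rho+\delta+\beta\bar\ell N\le\rho+2\eta^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fb}
Let Assumptions~\ref{as:plant}--\ref{as:lyap} hold. Let $u=\mu(z,q,w)\in\U$, $\dot q=\mu_1(z,q,w)$ be a continuous feedback that is locally Lipschitz in $(z,q)$ uniformly in $w$. The internal state $q$ may be absent. Consider its closed loop with $\xi=0$ and $x_d(0)\in\D$.
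\begin{enumerate}
\item[(a)] Suppose there are $\rho$ and $\bar q$ such that, from each bounded set of initial values and uniformly in $w$, the solutions are uniformly bounded and satisfy $\|e\|\le\rho$ and $\|q\|\le\bar q$ after a common time. Then $\rho^*\le\rho$.
\item[(b)] Suppose that $q$ is absent and that, for some $K_0,\lambda>0$, one has $\|e(t)\|\le K_0\exp(-\lambda t)\|e(0)\|$ for all $w$ and all $e(0)$ in a fixed neighbourhood of zero. Then the estimates in Assumption~\ref{as:hold} hold with $\theta=1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $B\ge\max\{\rho,\bar q\}+1$ such that $\|e\|\le B$ on $\{L_2\le b_0,\ x_d\in\D_1\}$. Let $T>0$ be a common time for the initial set $\{\|e\|\le B,\ \|q\|\le B\}$. Suppose that an $\eta$-solution lies in this set at time $t'$. Compare it with the solution for $\xi=0$ that has the same $e(t')$, $q(t')$ and $w$, and has $x_d(t')$ replaced by a nearest point of $\D$. The latter solution stays in a fixed compact set. Gronwall's inequality on the unit neighbourhood of that set gives a constant $K'$, independent of $\eta$, $t'$ and $w$, such that the two solutions differ by at most $K'\eta$ on $[t',t'+2T]$ whenever $K'\eta<1$.

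The $\eta$-solution is therefore back in the initial set at $t'+T$, and it satisfies $\|e\|\le\rho+K'\eta$ on $[t'+T,t'+2T]$. Start with $q(0)=0$ and iterate. The feedback is $(\eta,b)$-admissible for large $b$, and $\rho(\eta,b)\le\rho+K'\eta$. Now let $\eta\to0$.

(b) Choose $T$ with $K_0\exp(-\lambda T)\le1/2$. While $\|e(kT)\|$ is small, the same comparison gives
\[
\|e((k+1)T)\|\le\tfrac12\|e(kT)\|+K'\eta,\qquad
\sup_{[kT,(k+1)T]}\|e\|\le K_0\|e(kT)\|+K'\eta .
\]
For $\|e(0)\|\le s$ and $\eta\le s$ with $s$ small, induction gives $\|e(kT)\|\le2^{-k}s+2K'\eta$. Hence $\sup\|e\|\le K''s$ and $\limsup\|e\|\le K''\eta$ for a constant $K''$. These bounds are at most $s^{1/2}$ and $\eta^{1/2}$ when $s$ is small.
\end{proof}

\end{document}
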